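# Bidirectional Guidance Is Optimal: The Cost of Exact Training-Free Diffusion Inpainting

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained diffusion model supplies the joint score of an image, whereas inpainting asks for the law of the missing pixels given the known ones. We determine how many network evaluations it takes to pass from one to the other. Let $\nu$ be any finitely supported law of the known pixels, $y_o$ the observation, and $I$ the Cramér transform of $\nu$. For uniformly accurate networks, in the worst case over a large missing region and up to polynomial factors, we prove that (1) every one-way method, including Replace and RePaint, needs $1/\nu(y_o)$ evaluations, as many as blind rejection sampling; (2) every method needs $e^{-I(y_o)}/\nu(y_o)$ evaluations; and (3) the bidirectional guided score of LanPaint, followed by a rejection step, attains this number. Guidance achieves this by minimizing a Chernoff bound on the likelihood. When $y_o$ is a vertex of the convex hull of the data, no rejection is needed, and the guided ODE samples the conditional law of every prior without any mixing assumption.

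## 1 Introduction

A diffusion model learns the law $p(x,y)$ of a whole image. Training-free inpainting reuses it to sample a hole $x$ given a context $y=y_o$. This paper studies the question

> *How many evaluations of the joint score does one sample from $p(x\mid y_o)$ cost?*

Gradient-free methods treat the context in two ways. (1) *One-way* methods show the network a noised copy of $y_o$ and update only the hole (Song & Ermon, 2019; Lugmayr et al., 2022; Cornwall et al., 2024). (2) LanPaint (Zheng et al., 2025) lets the network's output act back on the context, through its *bidirectional guided (BiG) score*. Zheng et al. observed that one-way methods get trapped at local maxima and that this feedback releases them. Their guarantee presupposes that a Langevin chain has converged. It therefore leaves open whether feedback is necessary, how much it saves, and whether another method could save more.

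We answer all three questions. With $\nu$ the law of the context and
$$I(y_o)=\sup_\theta\{\theta\cdot y_o-\log \mathbb E_\nu e^{\theta\cdot Y}\},$$
the worst-case costs for a large hole are as follows, up to polynomial factors (Corollary 4.4).

| Method | Network evaluations |
|---|---|
| Blind rejection sampling | $1/\nu(y_o)$ |
| Any one-way method | at least $1/\nu(y_o)$ |
| Any method | at least $e^{-I(y_o)}/\nu(y_o)$ |
| BiG with rejection | at most $e^{-I(y_o)}/\nu(y_o)$ |

These bounds hold separately for each $\nu$ and each $y_o$, and use no complexity-theoretic assumption. Two further results describe the saving.

1. **It is exponential on pixel data.** For every pixel source of positive entropy rate, the mean of $I$ is proportional to the number of known pixels (Theorem 4.6).
2. **It can remove the whole exponential cost.** For binary, one-hot or normalized tokens, the BiG-guided ODE is accurate for every prior, while one-way methods can need exponentially many evaluations (Theorem 4.1 and Section 5.2).

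## 2 Related Works

### 2.1 Training-Free Conditional Sampling

**Guarantees.** Aghapour et al. (2026) bound the error of projection-based guidance by a conditional mutual information. Zhao et al. (2026) prove convergence of a Langevin-corrected RePaint. Bruna & Han (2024) and Xun et al. (2025) give efficient posterior samplers under conditions on the signal-to-noise ratio or on log-concavity. We allow an arbitrary bounded law for the hole.

**Hardness.** Gupta et al. (2024) show, under cryptographic assumptions, that rejection sampling is nearly optimal on some priors when scores are accurate in mean square. Xun & Price (2026) prove polynomial query lower bounds for unconditional sampling. Our lower bounds apply to every context law and to uniformly accurate scores.

**Linear tilts.** The closest algorithmic work is that of Moitra et al. (2026a). They show that exact scores suffice to sample $p(z)e^{\theta\cdot z}$, and that negative quadratic tilts are NP-hard. Moitra et al. (2026b) combine linear tilts with rejection for low-dimensional convex rewards. We use their primitive, and prove that it preserves exponentially rare events under inverse-polynomial network error.

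### 2.2 Classical Tools

Tilting until the mean matches a target and then rejecting is the principle of Boltzmann samplers (Duchon et al., 2004). The tilt is the saddle point of Daniels (1954). Theorem 4.1 combines pessimistic estimators (Raghavan, 1988), rejection from nested upper bounds (Huber, 2006) and Feynman–Kac correction (Skreta et al., 2025). Algorithm 1 writes the reverse diffusion as stochastic localization (Montanari, 2023). The lower bound is a hybrid argument in the manner of Bennett et al. (1997).

## 3 Background

### 3.1 Scores and Denoisers

Let $Z=(X,Y)\in\mathbb R^n\times\mathbb R^m$ have law $p$, and put $d=n+m$. We use variance-exploding notation. The score $s=(s_x,s_y)$ of $p*\mathcal N(0,\sigma^2\mathrm{Id})$ determines the denoiser
$$\hat z(z,\sigma)=(\hat x,\hat y)=z+\sigma^2s(z,\sigma).$$
This is the mean of the posterior, which is proportional to $e^{-|z-Z|^2/2\sigma^2}p(dZ)$. Variance-preserving and rectified flow models provide the same denoiser after a change of variables, so the results cover them too.

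### 3.2 Inpainting as a Query Problem

Unless stated otherwise, the law $\nu$ of $Y$ has finite support, as it does for digital images. Its atoms are at mutual distances between $\delta$ and $D$, and $y_o$ is one of them. The class $\mathcal P(\nu,n,R)$ consists of all priors with this marginal and with $|X|\le R$. We write
$$B^2=R^2+D^2,\qquad \bar Y=Y-y_o,\qquad \pi_\sigma=p(\cdot\mid y_o)*\mathcal N(0,\sigma^2\mathrm{Id}).$$
The task is to sample $\pi_{\sigma_1}$ in total variation (TV), for a small final noise level $\sigma_1$.

A network is **$\eta$-accurate** if its output is within $\eta$ of $\hat z(z,\sigma)$ at every input. A **method** is any randomized algorithm that queries the network adaptively.

### 3.3 One-Way and Bidirectional Guidance

A method is **one-way** if, on every network, the context block of each query has law $\mathcal N(y_o,\sigma^2\mathrm{Id})$ given that query's noise level $\sigma$. The hole block is unrestricted. This covers Replace, RePaint, Langevin correctors with a stationary context chain, and the particle filter of Trippe et al. (2023).

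LanPaint instead moves the context along the BiG score
$$g_\lambda=(1+\lambda)\frac{y_o-y}{\sigma^2}-\lambda s_y=\frac{(y_o-y)+\lambda(y_o-\hat y)}{\sigma^2},\qquad\lambda>0. \tag{1}$$
We use this drift without Langevin noise on the context.

## 4 Methodology

### 4.1 The Chernoff Gap

Let $\iota=-\log\nu(y_o)$ and
$$J(\theta,\sigma)=\iota+\log\mathbb E_\nu\, e^{\theta\cdot\bar Y-|\bar Y|^2/2\sigma^2}\ \ge 0 .$$
Then $e^{-J}$ is the probability of $y_o$ after $\nu$ is reweighted by the exponential inside the expectation. The **Chernoff gap** is
$$G=\inf_\theta J(\theta,\infty)=\iota-I(y_o).$$
We also need versions for a hole of radius $R$ and for a finite guidance scale:
$$G_R=\inf_{\theta,\sigma}\Big\{J(\theta,\sigma)+\frac{R^2}{2\sigma^2}\Big\},\qquad G_{\lambda,\sigma}=\min_\theta\Big\{J(\theta,\sigma)+\frac{\sigma^2|\theta|^2}{2\lambda}\Big\}.$$
Since $0\le J(\theta,\infty)-J(\theta,\sigma)\le D^2/2\sigma^2$, we have $G_R\le G$, with equality when $R\ge D$.

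### 4.2 What the BiG Score Computes

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2\mathrm{Id}_n)$, and define
$$h_\sigma(x)=\min_\theta\ e^{\sigma^2|\theta|^2/2\lambda}\ \mathbb E\Big[\varphi_\sigma(x-X)\,e^{\theta\cdot\bar Y-|\bar Y|^2/2\sigma^2}\Big]. \tag{2}$$
Restricting the expectation to $Y=y_o$ gives the Chernoff bound $h_\sigma\ge\nu(y_o)\pi_\sigma$.

**Theorem 4.1 (BiG Dominates the Conditional Law).** *Let $p\in\mathcal P(\nu,n,R)$, with exact scores.*

*(i) For fixed $x$ and $\sigma$, the flow $dy=g_\lambda\,d\tau$ contracts at rate $\sigma^{-2}$ to a unique point $y_\lambda(x,\sigma)$, and $s_x(x,y_\lambda,\sigma)=\nabla\log h_\sigma(x)$.*

*(ii) Fix $a\ge0$ and run*
$$dx=\tfrac{1+a}{2}\,s_x\big(x,y_\lambda(x,\sigma),\sigma\big)\,dt'+\sqrt a\,dW,\qquad \sigma^2=\sigma_0^2-t', \tag{3}$$
*from the density proportional to $h_{\sigma_0}$. At every level $0<\sigma\le\sigma_0$,*
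$$\mathrm{Law}(x)\ \ge\ e^{-G_{\lambda,\sigma_0}}\,\pi_\sigma .$$
*Started instead from $\mathcal N(0,\sigma_0^2\mathrm{Id})$, the sampler has TV error at most $G_{\lambda,\sigma_0}+R/2\sigma_0$.*

*(iii) With the first initialization, kill trajectories at the rate $\kappa\ge0$ given in (5). A trajectory survives with probability at least $e^{-G_{\lambda,\sigma_0}}$, and the survivors have TV error at most $e^{\iota-\delta^2/2\sigma^2}$.* (Proof in Appendix A)

The case $a=0$ is the probability flow ODE, and $a=1$ is the reverse SDE. The only inner loop is the strongly convex problem (2), so no Markov chain has to mix.

### 4.3 A Finite Sampler

The same success probability can be reached by applying the feedback only at the first noise level. Translate coordinates so that $y_o=0$, and put $\beta=\lambda/\sigma_0^2$.

**Algorithm 1 (BiG with rejection).**

1. *Feedback.* Start from $y=0$. With the network's estimate of $g_\lambda$, repeat $K$ times:
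$$y\leftarrow y+\frac{\sigma_0^2}{1+\beta D^2}\,g_\lambda(0,y,\sigma_0).$$
2. *Unguided sampling.* Put $u_0=(0,y)/\sigma_0^2$, $\Delta=1/(N\sigma_1^2)$ and $t_k=\sigma_0^{-2}+k\Delta$. For $0\le k<N$, let $\hat z_k$ be the network's output at $(u_k/t_k,\ t_k^{-1/2})$, projected onto the ball of radius $B$. With independent standard Gaussians $\xi_k$, set
$$u_{k+1}=u_k+\Delta\,\hat z_k+\sqrt\Delta\,\xi_k .$$
3. *Rejection.* Let $(\tilde x,\tilde y)=\sigma_1^2(u_N-u_0)$. If $|\tilde y|\le\delta/2$, return $\tilde x$ with probability $A(\tilde x)=\exp\big(-(R^2-|\tilde x|^2)_+/2\sigma_0^2\big)$. If nothing is returned, go back to step 2.

**Theorem 4.2 (Upper Bound).** *Let $\varepsilon\in(0,1)$ and $L\ge E_0:=G_{\lambda,\sigma_0}+R^2/2\sigma_0^2$. Put $q=L+\log(1/\varepsilon)+4$, and suppose that*
$$\sigma_1\le\frac{\min\{\delta/3,\ \varepsilon\sigma_0^2/(20R)\}}{\sqrt d+\sqrt{2q}},\qquad \eta\le\min\Big\{\frac{\varepsilon\sigma_1}{8q},\ \frac1{2\beta D}\Big\}.$$
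*Take $K=\lceil(1+\beta D^2)\log(1+2\beta D^2)\rceil$ and $N=\lceil512\,q^3(B/\sigma_1)^4\varepsilon^{-2}\rceil$. For every prior in $\mathcal P(\nu,n,R)$ and every $\eta$-accurate network, Algorithm 1 is within $\varepsilon$ of $\pi_{\sigma_1}$ in TV. Its expected number of evaluations is at most $K+6Ne^{E_0}$.* (Proof in Appendix B)

### 4.4 Optimality

**Theorem 4.3 (Lower Bounds).** *Let $n\ge12$, $\eta>0$ and $\sigma_1\le R/(6\sqrt n)$. In each case below there is a random prior in $\mathcal P(\nu,n,R)$ with a random $\eta$-accurate network, drawn without reference to $y_o$, such that for every $y_o$ and every method making at most $N$ evaluations,*
$$\mathbb E\,\mathrm{TV}(\text{output},\pi_{\sigma_1})\ \ge\ \frac25-\frac{12Bd}{\eta}\,N e^{-E}.$$

*(a) For any $R$, this holds with $E=\min\{G_R,n\}/8$.*

*(b) For $R^2\ge8D^2$, it holds with*
$$E=\frac{\Gamma}{1+4D^2/R^2+2\Gamma/n},\qquad \Gamma=\min\{G,n/4\}.$$

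*(c) For $R^2\ge8D^2$ and one-way methods, (b) holds with $\iota$ in place of $G$.* (Proof in Appendix C)

Because the instance does not depend on $y_o$, the bound can be averaged over $y_o\sim\nu$. It therefore applies to typical observations of a fixed model.

Let $\mathrm{Cost}$ be the least number of evaluations with which some method, allowed to know $\nu$, achieves TV error $1/5$ on all of $\mathcal P(\nu,n,R)$ and all $\eta$-accurate networks. Define $\mathrm{Cost}_{\text{one-way}}$ in the same way.

**Corollary 4.4 (The Cost of Inpainting).** *Let $n\ge12$ and $L\ge\max\{1,\iota\}$. For suitable absolute polynomials, suppose $\sigma_1\le\min\{\delta,R\}/\mathrm{poly}(d,L)$ and $0<\eta\le\sigma_1/\mathrm{poly}(L)$, and put $P=\mathrm{poly}(d,L,B/\eta)$. Then*
$$P^{-1}e^{\min\{G_R,n\}/8}\le\mathrm{Cost}\le P\,e^{G_R}.$$
*If the hole is large, meaning $n\ge12L^2$ and $R^2\ge8LD^2$, then*
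$$\frac1P\,\frac{e^{-I(y_o)}}{\nu(y_o)}\ \le\ \mathrm{Cost}\ \le\ P\,\frac{e^{-I(y_o)}}{\nu(y_o)},\qquad \mathrm{Cost}_{\text{one-way}}\ \ge\ \frac1P\,\frac1{\nu(y_o)} .$$
(Proof in Appendix D)

Algorithm 1 reaches the optimal exponent without knowing $\nu$, once $\lambda\ge\sigma_0^2|\theta|^2$ for a near-minimizer $(\theta,\sigma_0)$ in the definition of $G_R$. Such a $\theta$ could be very large. The next result shows that a polynomial $\lambda$ still matches the gap $G$ of a nearby context law.

**Proposition 4.5 (Polynomial Guidance Suffices).** *Let $0<\varrho<\delta$ and $\lambda\ge8\sigma^2\iota^2/\varrho^2$. There is a vector $u$ with $|u|\le\varrho$ such that $G_{\lambda,\sigma}\le G^u+2$, where $G^u$ is the Chernoff gap after every atom other than $y_o$ is moved by $u$.* (Proof in Appendix D)

### 4.5 The Size of the Gain

By Corollary 4.4, feedback saves a factor $e^{I(y_o)}$. On a pixel grid this factor is controlled by entropy alone.

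**Theorem 4.6 (Exponential Gain).** *Let $\nu$ be any law on $\{0,1,\dots,b\}^m$ with entropy $H>0$. Then*
$$\mathbb E_\nu I(Y)\ \ge\ \frac{H}{10\,b^2\log(e+6m/H)} .$$
(Proof in Appendix E)

## 5 Examples

### 5.1 Conditional Gaussian

Theorem 4.1(i) also holds for Gaussian $p$, with the same proof. Under the posterior at $(x,y_o)$, the vector $\bar Y$ is Gaussian with some mean $b(x)$ and a covariance $C$ that does not depend on $x$. Minimizing in (2) multiplies the value at $\theta=0$ by
$$\exp\big(-\tfrac12b^\top(C+\sigma^2\mathrm{Id}/\lambda)^{-1}b\big).$$
Up to a constant, this is the posterior mean of $e^{-\lambda|\bar Y|^2/2\sigma^2}$. Hence
$$h_\sigma(x)\ \propto\ \mathbb E\big[\varphi_\sigma(x-X)\,e^{-(1+\lambda)|\bar Y|^2/2\sigma^2}\big].$$
At every noise level, BiG thus returns the exact conditional score for a context observed with variance $\sigma^2/(1+\lambda)$.

### 5.2 Tokens and Local Maxima Trapping

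Let the context consist of $k$ tokens from a fixed finite set $\mathcal A$ of vectors. There is a dichotomy.

**Every token is a vertex of $\mathrm{conv}\,\mathcal A$.** Choose unit vectors $e_a$ and $\gamma>0$ with $e_a\cdot(a-a')\ge\gamma$ for all $a'\ne a$. For $y_o=(a_1,\dots,a_k)$, take $\theta=r(e_{a_1},\dots,e_{a_k})$ with $r=(\iota+\log(1/\varepsilon))/\gamma$. Then
$$G_{\lambda,\sigma}\le e^{\iota-r\gamma}+\frac{kr^2\sigma^2}{2\lambda}=\varepsilon+\frac{kr^2\sigma^2}{2\lambda}.$$
With $\sigma_0=R/2\varepsilon$ and $\lambda=kr^2R^2/8\varepsilon^3$, the guided ODE has error at most $3\varepsilon$ for every prior. Algorithm 1 runs in polynomial time.

One-way methods fail already for $\nu$ uniform on $\{0,1\}^m$. Theorem 4.3(c), with $n=R^2=8m$, requires $\eta\,2^{m/2}/\mathrm{poly}(m)$ evaluations. No schedule, momentum term or particle scheme avoids this. Padding the context with constant pixels extends the separation to any fixed mask ratio.

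**Some token $a$ is not a vertex.** Let $\nu$ be uniform on $\mathcal A^k$, so that $G$ is a sum over positions. For every $\theta$, some $a'\ne a$ has $\theta\cdot(a'-a)\ge0$. Each occurrence of $a$ therefore contributes at least $\log2$ to $G$. By Theorem 4.3(b), every method needs $\eta\,e^{\Omega(k)}$ evaluations on typical observations, with a hole of $O(k)$ bounded pixels.

### 5.3 Memorized Data

Let $\nu$ be uniform on $M$ independent draws from $\mathcal N(0,\Sigma)$, with $\Sigma$ invertible, and let $y_o=y_1$. Put $\theta=\Sigma^{-1}y_1$ and $\chi=\theta\cdot y_1$. Given $y_1$, the sum $\sum_{j\ne1}e^{\theta\cdot(y_j-y_1)}$ has mean at most $Me^{-\chi/2}$, and $\chi/m\to1$ in probability. So $G\to0$ in probability whenever $M\le e^{(1/2-\varepsilon)m}$, although $\iota=\log M$.

### 5.4 Continuous Contexts

**Proposition 5.1 (Exactness at Extreme Points).** *Let $p$ be any compactly supported prior, and let $y_o$ be an extreme point of the convex hull of $\mathrm{supp}\,\nu$. Suppose $y\mapsto p(\cdot\mid y)$ is weakly continuous at $y_o$. Then $s_x(x,y_\lambda,\sigma)\to\nabla\log\pi_\sigma(x)$ as $\lambda\to\infty$, for every $x$ and every $\sigma>0$.* (Proof in Appendix A)

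## Limitation and Future Work

The upper bounds need a network that is accurate at the guided inputs, which can lie far from the training distribution. They give no guarantee under mean-square accuracy alone. The lower bounds carry a factor $\eta$, so they say nothing about infinitely precise networks.

We analyze noise-free feedback with a large guidance scale, which differs from the few-iteration implementation of LanPaint. Our polynomial factors are not practical, and we report no experiments. The costs are worst-case over the law of the hole, and structured priors can be much cheaper. For small holes the exact exponent remains open: our bounds differ by a factor of 8 when $n\ge G_R$, and by more otherwise.

## A The Law of the BiG Sampler

Write $v=\sigma^2$, and let $\ell(x,\theta,v)$ be the logarithm of the expression minimized in (2). Let $\mu$ be the posterior at the query $(x,\ y_o+v\theta)$. It is proportional to $\varphi_\sigma(x-X)e^{\theta\cdot\bar Y-|\bar Y|^2/2v}\,p(dZ)$. Denote its covariance blocks by $C_{xx}$, $C_{xy}$ and $C_{yy}$.

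### A.1 The Feedback Equilibrium

Differentiating $\ell$ gives
$$\nabla_\theta\ell=\hat y-y_o+\frac{v\theta}{\lambda}=-\frac v\lambda g_\lambda,\qquad \nabla_x\ell=s_x,\qquad \ell_{\theta\theta}=C_{yy}+\frac v\lambda\mathrm{Id},\qquad \ell_{x\theta}=\frac{C_{xy}}v .$$
So $\ell$ is strongly convex in $\theta$, and its minimizer $\theta_*$ corresponds to the unique zero of $g_\lambda$. The Jacobian of $g_\lambda$ in $y$ is $-(\mathrm{Id}+\lambda C_{yy}/v)/v\preceq-\mathrm{Id}/v$, which gives the contraction. The envelope theorem gives $\nabla\log h_\sigma=s_x$. This proves Theorem 4.1(i).

### A.2 A Supersolution of the Heat Equation

For fixed $\theta$, the heat equation for $\varphi_\sigma$ yields
$$\partial_v\ell=\tfrac12\big(\Delta_x\ell+|\nabla_x\ell|^2\big)+\frac{|\theta|^2}{2\lambda}+\frac{\mathbb E_\mu|\bar Y|^2}{2v^2}.$$
At $\theta_*$, the first derivatives of $\log h$ in $x$ and $v$ equal those of $\ell$. Implicit differentiation gives
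$$\Delta\log h=\Delta_x\ell-\operatorname{tr}(\ell_{x\theta}\ell_{\theta\theta}^{-1}\ell_{\theta x}).$$
Using $\theta_*=\lambda(y_o-\hat y)/v$, we obtain
$$\partial_vh=\tfrac12\Delta h+\kappa h, \tag{4}$$
where
$$\kappa=\frac{\lambda|\hat y-y_o|^2+\mathbb E_\mu|\bar Y|^2+\operatorname{tr}\big(C_{xy}(C_{yy}+v\,\mathrm{Id}/\lambda)^{-1}C_{xy}^\top\big)}{2v^2}\ \ge0 . \tag{5}$$

### A.3 The Feynman–Kac Identity

Fix $0<v_1<v_0=\sigma_0^2$. On $[v_1,v_0]$ we have $|\theta_*|\le\lambda D/v_1$ and $\ell_{\theta\theta}\succeq v_1\mathrm{Id}/\lambda$, and each cumulant of $\mu$ is bounded. Hence $\hat x$ and $\kappa$, evaluated at $\theta_*$, are bounded with bounded $x$-derivatives of every order. Taking $\theta=0$ in (2) shows that $h$ has Gaussian tails, and therefore so do its derivatives.

For a smooth compactly supported $f$, let $U(x,v)$ be the mean of $e^{-\int\kappa\,dt'}f(x_{v_1})$ when (3) starts from $x$ at level $v$. By the bounds above, $U$ has bounded $x$-derivatives and solves the backward equation
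$$\partial_vU=\tfrac{1+a}2\nabla\log h\cdot\nabla U+\tfrac a2\Delta U-\kappa U .$$
Combining this with (4) and integrating by parts,
$$\frac d{dv}\int Uh=\Big(-\frac{1+a}2+\frac a2+\frac12\Big)\int U\Delta h=0 .$$
Thus the killed process, started from $h_{\sigma_0}/\int h_{\sigma_0}$, has sub-probability density $h_\sigma/\int h_{\sigma_0}$ at level $\sigma$.

### A.4 Conclusion of Theorem 4.1

Using a single $\theta$ for all $x$ in (2) gives $\int h_{\sigma_0}\le\nu(y_o)e^{G_{\lambda,\sigma_0}}$. Since $h_\sigma\ge\nu(y_o)\pi_\sigma$, the killed process dominates $e^{-G_{\lambda,\sigma_0}}\pi_\sigma$. So does the process without killing, whose TV error is then at most $1-e^{-G_{\lambda,\sigma_0}}\le G_{\lambda,\sigma_0}$.

Taking $\theta=0$ shows that $h_\sigma-\nu(y_o)\pi_\sigma$ has mass at most $e^{-\delta^2/2\sigma^2}$. This gives (iii).

Finally, $|\nabla\log(h_{\sigma_0}/\varphi_{\sigma_0})|=|\hat x|/\sigma_0^2\le R/\sigma_0^2$. The Gaussian log-Sobolev inequality bounds the KL divergence of the normalized $h_{\sigma_0}$ from $\varphi_{\sigma_0}$ by $R^2/2\sigma_0^2$. By Pinsker's inequality, changing the initialization costs at most $R/2\sigma_0$. ∎

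### A.5 Proof of Proposition 5.1

Section A.1 applies to any compactly supported prior. Let $\mu_0$ be the posterior at $\theta=0$. For $r>0$, the number $c_r=-\log\mu_0(|\bar Y|\le r)$ is finite. Comparing $\theta_*$ with $0$ in (2) gives
$$\frac{v|\theta_*|^2}{2\lambda}\le r|\theta_*|+c_r .$$
So $e_\lambda=|\hat y-y_o|=v|\theta_*|/\lambda$ satisfies $e_\lambda^2\le2re_\lambda+2vc_r/\lambda$. As $r$ is arbitrary, $\hat y\to y_o$.

The only probability measure on a compact convex set whose barycenter is a given extreme point is the point mass there (Phelps, 2001, Proposition 1.4). Hence the $Y$-marginal of $\mu$ converges weakly to the point mass at $y_o$.

Given $Y=y$, the law of $X$ under $\mu$ is $p(\cdot\mid y)$ reweighted by $\varphi_\sigma(x-\cdot)$, whatever $\theta$ is. Its mean is bounded in $y$ and continuous at $y_o$. Therefore $\hat x\to x+\sigma^2\nabla\log\pi_\sigma(x)$. ∎

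## B Proof of the Upper Bound

Recall that $y_o=0$. Put $M(\theta)=\mathbb E\,e^{\theta\cdot Y-|Z|^2/2\sigma_0^2}$.

### B.1 Feedback

In the variable $\theta=y/\sigma_0^2$, step 1 is gradient descent on
$$F(\theta)=\log M(\theta)+|\theta|^2/2\beta,$$
with step size $\beta/(1+\beta D^2)$ and gradient error at most $\eta$. The Hessian of $F$ lies between $1/\beta$ and $D^2+1/\beta$, and its minimizer satisfies $|\theta_*|\le\beta D$. Therefore the final iterate satisfies
$$|\theta-\theta_*|\le\beta D\,e^{-K/(1+\beta D^2)}+\beta\eta\le1/D .$$
The function $\log M$ is $D$-Lipschitz, and $F(\theta_*)\le G_{\lambda,\sigma_0}-\iota$. It follows that
$$w:=\frac{\nu(y_o)\,e^{-R^2/2\sigma_0^2}}{M(\theta)}\ \ge\ e^{-E_0-1}\ \ge\ e^{-L-1}. \tag{6}$$

### B.2 An Ideal Trial

Let $\mathbb Q$ be the law of one pass through steps 2 and 3, including the coin. Define an ideal law $\mathbb P$ as follows. Draw $Z$ from the law proportional to $e^{\theta\cdot Y-|Z|^2/2\sigma_0^2}p(dZ)$, and use $Z$ in place of every $\hat z_k$. Under $\mathbb P$ we have $(\tilde x,\tilde y)=Z+\sigma_1\xi$ with $\xi$ an independent standard Gaussian. For bounded $f$,
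$$\mathbb E_{\mathbb P}\big[1_{Y=0}\,A(X)f(\tilde x)\big]=w\,\pi_{\sigma_1}(f).$$

Let $r=\min\{\delta/3,\ \varepsilon\sigma_0^2/(20R)\}$. Gaussian concentration gives $\mathbb P(\sigma_1|\xi|>r)\le e^{-q}\le e^{-3}\varepsilon w$. Outside this event, $|\tilde y|\le\delta/2$ holds exactly when $Y=0$. Also $|\log A(\tilde x)-\log A(X)|\le\varepsilon/20$, because $\log A$ is $R/\sigma_0^2$-Lipschitz. So the unnormalized law of the accepted $\tilde x$ is within $0.11\,\varepsilon w$ of $w\pi_{\sigma_1}$ in $L^1$.

If two finite measures differ in $L^1$ by at most $\gamma$ times the mass of one of them, their normalizations are within $\gamma$ in TV. Writing $\mathsf{Acc}$ for the acceptance event, we conclude that
$$\mathbb P(\mathsf{Acc})\ge0.89\,w,\qquad \mathrm{TV}\big(\mathbb P(\tilde x\in\cdot\mid\mathsf{Acc}),\ \pi_{\sigma_1}\big)\le0.11\,\varepsilon. \tag{7}$$

### B.3 Rare Events Survive Network Error

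Acceptance may be exponentially rare, so a TV bound between $\mathbb P$ and $\mathbb Q$ is not enough. We bound a high moment of $W=d\mathbb P/d\mathbb Q$, using two published inequalities valid for $q\ge2$.

- *Nelson (1973).* For $\varrho=(q-1)^{-1/2}$, the Gaussian noise operator satisfies $\|T_\varrho f\|_q\le\|f\|_2$.
- *Rio (2009, Proposition 2.1).* If $\mathbb E[V\mid U]=0$, then $\|U+V\|_q^2\le\|U\|_q^2+(q-1)\|V\|_q^2$.

Under $\mathbb P$, the law $\mu_k$ of $Z$ given $u_0,\dots,u_k$ is proportional to $e^{u_k\cdot Z-t_k|Z|^2/2}p(dZ)$. This is the posterior at the $k$-th query. Hence $W=\prod_{k<N}r_k$, where
$$r_k=\mathbb E_V\,e^{\sqrt\Delta\,\xi_k\cdot V-\Delta|V|^2/2},\qquad V=Z-\hat z_k,\quad Z\sim\mu_k .$$
Here $\xi_k$ is the Gaussian used by the algorithm, $|V|\le2B$ and $|\mathbb EV|\le\eta$.

The operator $T_\varrho$ sends $e^{\xi\cdot v-|v|^2/2}$ to the same function with $\varrho v$ in place of $v$. Condition on the past, and let $V'$ be an independent copy of $V$. Nelson's inequality, followed by Hoeffding's lemma for $V\cdot V'\in[-4B^2,4B^2]$, gives
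$$\|r_k-1\|_q^2\le\mathbb E\,e^{(q-1)\Delta V\cdot V'}-1\le e^\zeta-1,\qquad \zeta=q\Delta\eta^2+8q^2\Delta^2B^4 .$$

The partial products $W_k$ form a $\mathbb Q$-martingale. By Rio's inequality, both $\|W_k\|_q^2$ and $\|W_k-1\|_q^2$ grow by at most $(q-1)(e^\zeta-1)\|W_k\|_q^2$ in one step. Since $1+(q-1)(e^\zeta-1)\le e^{q\zeta}$,
$$\|W-1\|_q^2\le e^{qN\zeta}-1,\qquad qN\zeta=\frac{q^2\eta^2}{\sigma_1^2}+\frac{8q^3B^4}{N\sigma_1^4}\le\frac{\varepsilon^2}{32}.$$
Thus $\|W-1\|_q\le\varepsilon/4$, and Hölder's inequality gives
$$\mathbb E_{\mathbb Q}\big[|W-1|\,1_{\mathsf{Acc}}\big]\le\tfrac\varepsilon4\,\mathbb Q(\mathsf{Acc})^{1-1/q}. \tag{8}$$

By (6), (7) and (8), $\mathbb Q(\mathsf{Acc})^{1-1/q}\ge\frac45\mathbb P(\mathsf{Acc})\ge e^{-(q-1)}$. Hence $\mathbb Q(\mathsf{Acc})^{-1/q}\le e$, and the right side of (8) is at most $0.68\,\varepsilon\,\mathbb Q(\mathsf{Acc})$.

The accepted laws under $\mathbb P$ and $\mathbb Q$ are therefore within $0.68\,\varepsilon$ in TV, and the total error is below $\varepsilon$. Moreover $\mathbb Q(\mathsf{Acc})\ge0.89\,w/1.68\ge w/2$. The expected number of trials is at most $2/w\le6e^{E_0}$. ∎

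## C Proof of the Lower Bounds

### C.1 The Instance

Put $c=R/\sqrt n$. Take $\rho=1/4$ in case (a), and $\rho=2D^2/R^2\le1/4$ in cases (b) and (c). Let $S$ be the product law on $\{0,\pm c\}^n$ whose coordinates equal $0$ with probability $\rho$ and are otherwise uniform on $\pm c$.

For each atom $y$, draw $x^*_y$ uniformly from $\{\pm c\}^n$, independently, and set
$$p=\sum_y\nu(y)\,\big(\tfrac34\delta_{x_y^*}+\tfrac14S\big)\otimes\delta_y .$$

There are finitely many such priors. By continuity, the query space has a countable Borel partition with the following property. On each cell, and for each prior, the denoiser varies by at most $\eta/2$ and the posterior weight of each planted component varies by at most a factor of 2.

On a cell, the network returns the exact denoiser at a fixed point of that cell, plus a noise vector. The noise is drawn once per cell, independently and uniformly from the centered cube of side $\eta/\sqrt d$. Every realization of this network is $\eta$-accurate.

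### C.2 The Background Hides the Planted Point

For $a\in\mathbb R^n$, $t\ge0$ and $x^*$ uniform on $\{\pm c\}^n$, define
$$\Lambda=\frac{e^{a\cdot x^*}}{\mathbb E_S\,e^{a\cdot X+t(R^2-|X|^2)/2}} .$$

**Lemma C.1.** *Let $0\le\Gamma\le n/4$, $\phi=2(\rho+\Gamma/n)\le1$ and $\alpha=1/(1+\phi)$. Then*
$$\mathbb E\,\Lambda^\alpha\le\exp\big(-\alpha\min\{t\rho R^2/2,\ \Gamma\}\big).$$

*Proof.* Since $\Lambda$ decreases in $t$, we may assume that $g:=t\rho c^2/2\le\Gamma/n$. The ratio $\Lambda$ is a product over coordinates. Fix a coordinate $j$, and put $f=e^{a_jx_j^*}$ and $C=\cosh(ca_j)$.

We have $\|f\|_1=C$ and $\|f\|_{1/2}=(1+C)/2$. Since $1/\alpha=(1-\phi)+2\phi$, Hölder's inequality and the AM–GM inequality give
$$\|f\|_\alpha\le C^{1-\phi}\Big(\frac{1+C}2\Big)^{\phi}\le1+\Big(1-\frac\phi2\Big)(C-1).$$
The corresponding factor of the denominator is
$$\big(1-\rho+\rho e^{g/\rho}\big)+(1-\rho)(C-1)\ \ge\ e^g\big[1+(1-\rho)e^{-g}(C-1)\big],$$
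by convexity of the exponential. Finally $(1-\rho)e^{-g}\ge1-\rho-g\ge1-\phi/2$. Each coordinate therefore contributes a factor of at most $e^{-\alpha g}$. ∎

### C.3 A Hybrid Argument

Fix $y_o$, write $x^*=x^*_{y_o}$, and condition on the other planted points. Let $p^\circ$ be $p$ with the component $\frac34\nu(y_o)\delta_{(x^*,y_o)}$ deleted and the rest renormalized. Build a reference network from $p^\circ$ with the same cells and the same noise law. The method's run on the reference network is independent of $x^*$.

For a query $(x,y,\sigma)$, put $t=\sigma^{-2}$, $a=tx$ and $\theta=t(y-y_o)$. Let $\omega$ be the posterior weight of the deleted component under $p$. Keeping only the component $\frac14S\otimes\nu$ in the normalizing constant gives
$$\omega\le\min\{1,\ 3e^{-J(\theta,\sigma)}\Lambda\}\le3e^{-\alpha J(\theta,\sigma)}\Lambda^\alpha. \tag{9}$$

We claim that every query of the reference run satisfies
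$$\mathbb E\big[e^{-\alpha J}\mid\sigma\big]\le\exp\big(-\alpha(\Gamma-t\rho R^2/2)_+\big). \tag{10}$$
Since $J\ge0$, it suffices to check this without the positive part.

- In case (a), take $\Gamma=\min\{G_R,n\}/4$. Then $J+tR^2/8\ge(J+tR^2/2)/4\ge\Gamma$.
- In case (b), $t\rho R^2/2=tD^2$ and $J\ge G-tD^2/2$.
- In case (c), Jensen's inequality gives $J\ge\iota+\theta\cdot\mathbb E\bar Y-tD^2/2$. Given $\sigma$, we have $\theta\sim\mathcal N(0,t\,\mathrm{Id})$. Hence $\mathbb E[e^{-\alpha J}\mid\sigma]\le e^{-\alpha(\iota-tD^2)}$.

Average (9) first over $x^*$, using Lemma C.1, and then over the query, using (10). This gives $\mathbb E\,\omega\le3e^{-\alpha\Gamma}\le3e^{-E}$ at every query of the reference run.

The denoisers of $p$ and $p^\circ$ differ by at most $2B\omega$. The uniform laws on the noise cube and on its translate by $v$ are within $d|v|/\eta$ in TV. Couple the two runs one query at a time. While they agree, a repeated cell gives equal answers. A new cell gives different answers with probability at most $4Bd\,\omega/\eta$, where the extra factor of 2 accounts for the variation of $\omega$ within the cell. The runs therefore differ with probability at most $12BdNe^{-E}/\eta$.

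### C.4 Conclusion of Theorem 4.3

A point within $R/2$ of $x^*$ must have the sign of $x^*$ in at least $3n/4$ coordinates. For the reference output this has probability at most $e^{-n/8}$, by Hoeffding's inequality. By Markov's inequality, the target gives this ball mass at least $\frac34(1-4n\sigma_1^2/R^2)\ge\frac23$. Since $\frac23-e^{-12/8}\ge\frac25$, the theorem follows. ∎

## D Matching the Bounds

**Proof of Corollary 4.4.** A method that knows $\nu$ can choose $\theta$ and a finite $\sigma_0$ with $J(\theta,\sigma_0)+R^2/2\sigma_0^2\le G_R+1$, and skip step 1. Then $w\ge e^{-G_R-1}\ge e^{-L-1}$ and $\sigma_0^2\ge R^2/(2L+2)$. Sections B.2 and B.3 do not involve $\lambda$, and they apply with $\varepsilon=1/10$. Stopping after $\lceil60e^{G_R}\rceil$ trials adds at most $1/10$ to the error. This proves the upper bounds.

By Theorem 4.3, error $1/5$ requires $N\ge\eta e^E/(60Bd)$. Case (a) gives the first lower bound. For a large hole, $G_R=G$, $\iota\le n/4$ and $4D^2/R^2+2\Gamma/n\le1/L$. So $E\ge\Gamma-1$, with $\Gamma=G$ in case (b) and $\Gamma=\iota$ in case (c). ∎

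**Proof of Proposition 4.5.** We may assume $\iota>0$. Put $\beta'=8\iota/\varrho^2$, and let $\theta$ minimize $J(\theta,\infty)+|\theta|^2/2\beta'$. Comparison with $\theta=0$ gives $|\theta|^2\le2\beta'\iota$, and hence $G_{\lambda,\sigma}\le J(\theta,\infty)+1$.

Let $w=e^{-J(\theta,\infty)}$. If $w>1/2$, take $u=0$. Otherwise take $u=\theta/(\beta'(1-w))$, which has norm at most $\varrho$. The first-order condition for $\theta$ becomes
$$\sum_{y\ne y_o}\nu(y)\,e^{\theta\cdot(y-y_o)}\,(y+u-y_o)=0 .$$
So $\theta$ is a critical point, hence a minimizer, of the convex function $J^u(\cdot,\infty)$ of the shifted law. Since $\theta\cdot u\ge0$, we get $G^u=J^u(\theta,\infty)\ge J(\theta,\infty)$. ∎

## E Proof of the Exponential Gain

The Gibbs variational principle and the minimax theorem on the probability simplex give
$$I(y)=\min\{\mathrm{KL}(\mu\|\nu):\ \mu\text{ has mean }y\}.$$
Let $\mu_y$ be a minimizer. Draw $Y\sim\nu$, and then $k$ independent samples $Y_1,\dots,Y_k$ from $\mu_Y$. The mutual information between $Y$ and these samples is at most
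$$\mathbb E\,\mathrm{KL}(\mu_Y^{\otimes k}\|\nu^{\otimes k})=k\,\mathbb E I(Y).$$

Round the sample mean to the grid, and let $T_i$ be the integer error in coordinate $i$. Put $\gamma=k/2b^2$. For integers $j\ge1$, Hoeffding's inequality gives
$$\mathbb P(|T_i|\ge j)\le2e^{-\gamma(2j-1)^2}\le2e^{-\gamma j}.$$
Bound the entropy of $T_i$ by its cross-entropy with the law proportional to $e^{-\gamma|j|}$. For $\gamma\ge2$,
$$H(T_i)\le\gamma\,\mathbb E|T_i|+\log\Big(1+\frac2{e^\gamma-1}\Big)\le\frac{2\gamma+2}{e^\gamma-1}\le3e^{-\gamma/2}.$$

The samples and the errors together determine $Y$, so
$$H\le k\,\mathbb E I(Y)+3me^{-\gamma/2}.$$
Choose $k=\lceil4b^2\log(e+6m/H)\rceil$. Then $\gamma\ge2$, the last term is at most $H/2$, and $k\le5b^2\log(e+6m/H)$. This proves Theorem 4.6. ∎
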